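# RANDOM WALKS WITH DRIFT – THE LIMITS OF KERNEL SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how early a sequential kernel smoother can detect a drift in a random walk when the false alarm probability is prescribed. Suppose that this probability is exponentially small, the drift is nondecreasing, and the innovations are i.i.d., light-tailed and unbounded above. Then the optimal unimodal kernel is a point mass on top of a uniform plateau. Smoothing pays if and only if the centre of mass of the drift up to the deadline lies in the first half of the monitoring period. For normal innovations it multiplies the signal-to-noise ratio by at most $\sqrt3$, a sharp constant. At a fixed level and for early changes of power type, the same family is optimal among unimodal kernels under an invariance principle alone. For changes after a positive fraction of the $N$ observations, all rules that are monotone in the levels obey a sharp Gaussian power bound, for every i.i.d. innovation law with finite variance. Hence no nonnegative kernel, bandwidth or time design detects such a step change with a delay of smaller order than $\sqrt N$.

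## Introduction

Prices and many other economic series are modelled as random walks, and one would like to notice quickly when such a series acquires a deterministic drift. Steland (2005a) proposed to smooth the levels $Y_1,\dots,Y_n$ by a one-sided Nadaraya-Watson estimator and to signal when it exceeds a critical value. He derived the limit laws of this rule, allowed for general time designs, and asked which kernel minimizes the delay. In that optimization the critical value is held fixed. But the kernel also changes the false alarm probability, so kernels should be compared at equal false alarm probabilities. This is the problem studied here.

For unrestricted stopping rules, the CUSUM procedure of Page (1954) attains the asymptotic lower bound of Lorden (1971). Recent bounds of that type are given by Saha and Ramdas (2026). Weighted sums of stationary observations are treated by Lai (1974), Böhm and Hackl (1990), Srivastava and Wu (1993), Brodsky and Darkhovsky (1993) and Steland (2005b). Smoothing the levels of a random walk is different, because it puts the largest weights on the oldest increments. For particular detectors built from partial sums, the delay and its growth for late changes were found by Aue and Horváth (2004), Fremdt (2014) and Kirch and Stoehr (2020). We know of no earlier sharp bound that holds across the kernels of Steland's procedure at a prescribed false alarm probability.

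We give three such bounds, each with matching rules.

1. Theorem 2.1 covers all rules that are monotone in the levels, for i.i.d. innovations and changes after a positive fraction of the data. For local drifts, such rules gain nothing from non-normality, even if the innovation law is known.
2. Theorem 3.1 gives the smallest delay of unimodal kernels at a fixed level, for early changes of power type. For a step change, every fixed unimodal kernel needs asymptotically at least twice this time.
3. Theorems 4.1 and 4.2 treat exponentially small false alarm probabilities and light-tailed i.i.d. innovations. For nondecreasing drifts they identify the optimal unimodal kernel. It is not the matched kernel of Steland (2005a, Theorem 6.1); see Remark 4.2.

We do not determine the best unimodal kernel for late changes at a fixed level. There Theorem 2.1 provides only a bound.

Two ideas are borrowed. The least concave majorant of a trend governs Gaussian boundary crossing probabilities; see Bischoff and Hashorva (2005) and Hashorva and Mishura (2014), who use the shift inequalities of Li and Kuelbs (1998). The normal case of Theorem 2.1 is essentially their argument, and our contribution is the extension to other laws. Müller (2011) obtains Gaussian power bounds from a different restriction, namely robustness of the level. Secondly, Proposition 3.1 is a finite-sample relative of the inclusion theorems for Nörlund means (Hardy, 1949, Chapter IV).

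Section 1 introduces the model and the rules. Section 2 treats general kernels and time designs, Section 3 unimodal kernels at a fixed level, and Section 4 optimal kernel choice. Section 5 gives numerical values. The proofs are in the appendix.

## 1. Model, method, and assumptions

### 1.1. Time series model

Let $Y_0=0$ and
$$Y_n=Y_{n-1}+m_{N,n}+u_n,\qquad 1\le n\le N,$$
with deterministic $m_{N,n}\ge0$. Put $U_n=\sum_{i\le n}u_i$ and $M_{N,n}=\sum_{i\le n}m_{N,i}$. We write $P_0$ for the law without drift and $P_1$ for the law with drift. Further, $B$ is standard Brownian motion, $\Phi$ is the standard normal d.f., and $z_p=\Phi^{-1}(p)$. We use three increasingly strong assumptions on the innovations.

**(A)** $N^{-1/2}U_{\lfloor N\cdot\rfloor}\Rightarrow\sigma B$ in $D[0,1]$, where $0<\sigma<\infty$.

**(I)** The $u_n$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$.

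**(C)** (I) holds, $Ee^{\theta u_1}<\infty$ for all real $\theta$, and $u_1$ is not bounded above.

Steland's alternatives are $m_{N,n}=h^\beta m_0((n-t_q)/h)$, where $m_0$ vanishes on $(-\infty,0]$ and $N/h\to\zeta$. The change-point $t_q$ is fixed (model CP1) or equals $\lfloor\vartheta N\rfloor$ with $0<\vartheta<1$ (model CP2). We consider $\beta\in[-1/2,0]$. These alternatives satisfy the next condition with $m(s)=\zeta^{-\beta}m_0(\zeta(s-\vartheta))$, where $\vartheta=0$ under CP1.

**(D)** For a bounded, piecewise continuous $m\ge0$ and $M(s)=\int_0^sm(r)\,dr$,
$$\max_{n\le N}|N^{-1-\beta}M_{N,n}-M(n/N)|\to0.$$

### 1.2. The monitoring procedures

Given weights $k_0>0$ and $k_1,\dots,k_{N-1}\ge0$, put $W_n=k_0+\dots+k_{n-1}$ and
$$\widehat m_n=\frac1{W_n}\sum_{i=1}^nk_{n-i}Y_i=\sum_{i=1}^nw_{n,i}(Y_i-Y_{i-1}),\qquad w_{n,i}=\frac{W_{n-i+1}}{W_n}.\tag{1.1}$$
The associated *kernel rule* is
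$$S_N=\inf\{n\le N:\widehat m_n>c_N\},\qquad\inf\emptyset=\infty.$$
Steland's rule has $k_j=K(-j/h)$ for a Lipschitz density $K$. We allow arbitrary non-random weights and critical values. They may depend on $N$, on the innovation law and on the alternative.

The rule is *unimodal* if $k_0\ge k_1\ge\cdots$. This holds for the Gaussian, Laplace and Epanechnikov kernels with any bandwidth. A special role is played by the *plateau smoothers*
$$\widehat m_n^{[a]}=\frac{aNY_n+(1-a)\sum_{i\le n}Y_i}{aN+(1-a)n},\qquad 0\le a\le1.\tag{1.2}$$
Their weights consist of a point mass at lag zero and a constant. For $a=1$ we obtain $Y_n$, and for $a=0$ the running mean $\overline Y_n$.

### 1.3. False alarm constraints

A sequence of rules has *level* $\alpha\in(0,1)$ if $\limsup P_0(S_N\le N)\le\alpha$. If $\beta>-1/2$, delays proportional to $N$ correspond to far smaller false alarm probabilities. Put $v_N=N^{1+2\beta}$. The rules have *exponent* $\gamma>0$ if
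$$\limsup v_N^{-1}\log P_0(S_N\le N)\le-\gamma.$$

Let $\Lambda(\theta)=\log Ee^{\theta u_1}$ if $\beta=0$, and $\Lambda(\theta)=\sigma^2\theta^2/2$ if $\beta<0$. Under (C),
$$N^{-2\beta}\log Ee^{\theta N^\beta u_1}\to\Lambda(\theta)\quad\text{locally uniformly}.\tag{1.3}$$
The function $\Lambda$ is smooth and strictly convex, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda'(\infty)=\infty$. For $x\ge0$ we write $\Lambda^*(x)=\sup_{\theta\ge0}\{\theta x-\Lambda(\theta)\}$.

## 2. General kernels and time designs

Call a stopping rule *monotone* if increasing some of the levels $Y_1,\dots,Y_N$ never delays the signal. All kernel rules are monotone. They remain so if the bandwidth, the critical value and the selected past observations vary deterministically with $n$, as in Steland's time designs. Running medians also give monotone rules. Page's CUSUM does not.

**Theorem 2.1.** *Assume (I), and let $m_{N,n}=0$ for $n\le t_q=\lfloor\vartheta N\rfloor$, where $0<\vartheta<1$. Let $n_N\le N$ be integers with $n_N/N\to d>0$. Let $g\ge0$ be bounded and nonincreasing on $[0,1]$, with*
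$$M_{N,n}\le N^{1+\beta}\Big(\int_0^{n/N}g(r)\,dr+o(1)\Big)\quad\text{uniformly in }n\le n_N.\tag{2.1}$$

*(i) If $\beta=-1/2$, monotone rules of level $\alpha$ satisfy*
$$\limsup P_1(S_N\le n_N)\le\Phi\Big(\frac1\sigma\Big(\int_0^dg^2\Big)^{1/2}-z_{1-\alpha}\Big).$$

*(ii) If $\beta>-1/2$ and (C) holds, monotone rules with exponent $\gamma>\int_0^d\Lambda^*(g)$ satisfy $P_1(S_N\le n_N)\to0$.*

*(iii) Assume also (D), $M(d)>0$ and $n_N=\lfloor dN\rfloor$. Let $g$ be the slope of the least concave majorant of $M$ on $[0,d]$, and zero beyond $d$. Then (2.1) holds and the bound in (i) is attained. In the setting of (ii), every exponent $\gamma<\int_0^d\Lambda^*(g)$ is achieved by monotone rules with $P_1(S_N\le n_N)\to1$. If $m$ is nondecreasing on $[0,d]$, then $g=M(d)/d$ there, and the latter rules can be chosen as kernel rules.*

Part (i) requires no density and no Fisher information. It has the following consequence for a drift of fixed size.

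**Corollary 2.1.** *Assume (I), and let $m_{N,n}=\mu\mathbf 1(n>t_q)$ with $\mu>0$ and $t_q=\lfloor\vartheta N\rfloor$, $0<\vartheta<1$. For every $x>0$, monotone rules of level $\alpha$ satisfy*
$$\limsup P_1\big(S_N\le t_q+x\sqrt N\big)\le\Phi\Big(\frac{\mu x}{\sigma\sqrt\vartheta}-z_{1-\alpha}\Big).$$
*For each $x$ the bound is attained.*

By contrast, Page's CUSUM needs a delay of order $\log N$ for normal innovations. For integer innovations and non-integer $\mu$, a non-monotone rule detects the change at once and without error.

**Remark 2.1.** Part (i) fails for $\vartheta=0$. Let $u_n=\pm1$ and $m_{N,n}=\mu N^{-1/2}$ for all $n\ge1$. The monotone rule that signals if and only if $Y_1>1$ has no false alarms and has power $1/2$, however small $\mu>0$ is.

## 3. Unimodal kernels at a fixed level

### 3.1. A comparison in finite samples

Write $S(k,c)$ for the kernel rule with weights $k$ and critical value $c$. The next result holds for every sequence of observations.

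**Proposition 3.1.** *Let $k$ and $k'$ be nonincreasing with $k_0=k_0'$, and suppose that $k_j-k'_j$ is nonincreasing in $j$. Then $S(k,c)\le S(k',c)$ for all $c$. Moreover, every unimodal smoother satisfies*
$$\max_{i\le n}\overline Y_i\le\max_{i\le n}\widehat m_i\le\max_{i\le n}Y_i,\qquad n\le N.\tag{3.1}$$

Thus the running mean allows the smallest critical value, whether rules are calibrated by their level or by their average run length. On the other hand, the unsmoothed walk reacts fastest at a given critical value. We now show that the two advantages can be combined.

### 3.2. Early changes

Let $\xi=\sup_{0<s\le1}s^{-1}\int_0^sB(r)\,dr$, and let $\tau$ be the first positive zero of $t\mapsto\int_0^t(B(r)-1)\,dr$. McKean (1963) showed that $(\tau,|B(\tau)-1|)$ has the density
$$\frac{3y}{\pi\sqrt2\,t^2}\,e^{-2(1-y+y^2)/t}\int_0^{4y/t}\frac{e^{-3z/2}}{\sqrt{\pi z}}\,dz,\qquad t,y>0.$$
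Brownian scaling gives $P(\xi>c)=P(\tau<c^{-2})$. Hence $\xi$ has a continuous d.f. that is strictly increasing on $[0,\infty)$, and a unique $c_\alpha>0$ satisfies $P(\xi>c_\alpha)=\alpha$.

We consider early changes of power type.

**(E)** There are $\rho>0$ and $\delta_N\to\infty$, with $\delta_N=o(N)$, such that $M_{N,\lfloor x\delta_N\rfloor}/(\sigma\sqrt N)\to x^\rho$ for all $x>0$.

This covers model CP1 with $\beta>-1/2$ if $m_0(t)\sim Ct^{\rho-1}$ as $t\downarrow0$, where $C>0$ and $\rho\ge1$. A step of size $\mu$ at a fixed time has $\rho=1$ and $\delta_N=\sigma\sqrt N/\mu$.

**Theorem 3.1.** *Assume (A) and (E).*

*(i) Unimodal rules of level $\alpha$ satisfy $P_1(S_N\le x\delta_N)\to0$ for all $x<c_\alpha^{1/\rho}$.*

*(ii) Let $a_N\to0$ and $a_NN/\delta_N\to\infty$. The rule based on $\widehat m_n^{[a_N]}$ and $c_N=c_\alpha\sigma\sqrt N$ has level $\alpha$, and $S_N/\delta_N\to c_\alpha^{1/\rho}$ in $P_1$-probability.*

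*(iii) Let $k_j=K(-j/h)$ be nonincreasing, where $K$ is a fixed Lipschitz kernel with $K(0)>0$ and $N/h\to\zeta\in(0,\infty)$. Then (i) holds for all $x<((\rho+1)c_\alpha)^{1/\rho}$.*

The choice $a_N=1/\log N$ is optimal for all the CP1 alternatives just described, so the drift need not be known. For a step change and $\alpha=0.05$, the optimal delay is $c_{0.05}\approx0.96$ in units of $\sigma\sqrt N/\mu$. The unsmoothed walk needs $z_{0.975}\approx1.96$ units, and a fixed unimodal kernel at least $2c_{0.05}$.

## 4. Optimal kernel choice

Let now $\beta>-1/2$, which includes the case $\beta=0$ of Steland's optimization problem. Given a deadline $dN$, we seek the largest exponent at which a unimodal rule can still signal in time.

Let $\mathcal F$ be the set of continuous, concave, nondecreasing functions $F:[0,1]\to[0,1]$ with $F(1)=1$. These are the limits of the normed cumulative weights. A value $F(0)>0$ represents a point mass at lag zero, and always $F(s)\ge s$. Define
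$$\mu_F(d)=\int_0^d\frac{F(d-r)}{F(d)}\,m(r)\,dr,\qquad I_F(x)=\sup_{\theta\ge0}\Big\{\theta x-\int_0^1\Lambda(\theta F(s))\,ds\Big\},$$
and
$$\Gamma(d)=\sup_{F\in\mathcal F}I_F(\mu_F(d)).\tag{4.1}$$

**Theorem 4.1.** *Assume (C), (D) and $\beta\in(-1/2,0]$. Let $d\in(0,1]$ with $M(d)>0$.*

*(i) Unimodal rules with exponent $\gamma>\Gamma(d)$ satisfy $P_1(S_N\le dN)\to0$.*

*(ii) If $0<\gamma<\Gamma(d)$, choose $F$ with $I_F(\mu_F(d))>\gamma$ and $x>0$ with $I_F(x)=\gamma$. The rule with $W_n=F(n/N)$ and $c_N=xN^{1+\beta}$ is unimodal, has exponent $\gamma$, and satisfies $P_1(S_N\le dN)\to1$.*

For nondecreasing drifts, such as steps and ramps under either change-point model, problem (4.1) can be solved. The smoother (1.2) corresponds to
$$L_a(s)=a+(1-a)s.$$
In particular, the unsmoothed walk has the value $\Lambda^*(M(d))$. Let
$$\bar r=\frac1{M(d)}\int_0^dr\,m(r)\,dr$$
be the centre of mass of the drift up to the deadline.

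**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $m$ be nondecreasing on $[0,d]$.*

*(i) The supremum in (4.1) is attained, and every maximizer is of the form $L_a$ with $0<a\le1$.*

*(ii) If $\bar r\ge1/2$, the unique maximizer is $L_1$, so it is optimal not to smooth. If $\bar r<1/2$, then $\Gamma(d)>\Lambda^*(M(d))$, and every maximizer has $0<a<1$.*

*(iii) Suppose that $\beta<0$ or that the innovations are normal. Then $\Gamma(d)=R^2M(d)^2/(2\sigma^2)$, where*
$$R=\max_{0\le a\le1}\frac{L_a(d-\bar r)}{L_a(d)}\sqrt{\frac3{1+a+a^2}}.$$
*For $\bar r<1/2$ the unique maximizer is $a=1/(1+\kappa)$, where $\kappa$ is the only positive root of*
$$p(\kappa)=(3+\kappa)(1+d\kappa)(1+(d-\bar r)\kappa)-2\bar r(1+\kappa)(3+3\kappa+\kappa^2).$$

Neither the shape of the optimal kernel nor the critical value $\bar r=1/2$ depends on the innovation law. For a step at $\vartheta$, smoothing pays exactly when $\vartheta+d<1$. The factor $R$ is the gain in signal-to-noise ratio over the unsmoothed walk, and it is bounded for all drifts.

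**Corollary 4.1.** *In the setting of Theorem 4.1, let $\beta<0$ or let the innovations be normal. For every $m$, monotone or not,*
$$1\le\frac{\sqrt{2\sigma^2\Gamma(d)}}{M(d)}\le\sqrt3.$$
*The ratio tends to $\sqrt3$ as $d\to0$, uniformly over drifts with $M(d)>0$.*

**Remark 4.1.** A fixed unimodal Lipschitz kernel has $F(s)$ proportional to $\int_0^{\zeta s}K(-z)\,dz$. Thus $F(0)=0$, and such a kernel is never optimal in Theorem 4.2. A narrow peak on a plateau approximates $L_a$ on $(0,1]$ and comes arbitrarily close to the optimum.

**Remark 4.2.** Theorem 6.1 of Steland (2005a) fixes the critical value $c$ and proposes a kernel proportional to the time-reversed cumulative drift. The Cauchy–Schwarz bound used there depends on the kernel, so its case of equality need not give a maximum.

The assertion fails for the class of all centred densities with finite variance and a given Lipschitz constant. Take $\zeta=1$, $m_0(t)=t$ for $t>0$, and $c<0.3$. The stated optimal normed delay is $\sqrt{10c/3}$. However, narrow kernels make $\mu_F(s)$ arbitrarily close to $s^2/2$, and so give delays close to $\sqrt{2c}$. The Lipschitz bound does not exclude them: multiplying a kernel by a small constant and placing the missing mass outside $[-1,1]$ leaves the rule unchanged.

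## 5. Numerical illustration

Table 1 evaluates the bounds for normal innovations and a step at $\vartheta$. The last four columns show $\sqrt{2\sigma^2\gamma}/M(d)$, where $\gamma$ is the supremum of the exponents that permit detection by time $dN$. The unsmoothed walk has the value $1$. The last two columns equal $d^{-1/2}$ and $(d-\vartheta)^{-1/2}$. They follow from Theorem 2.1 and the Neyman–Pearson lemma; the constructions for Theorem 2.1(iii) also work for $\vartheta=0$.

| $\vartheta$ | $d$ | optimal $a$ | running mean | best unimodal kernel | best nonnegative kernel | best rule |
|---|---|---|---|---|---|---|
| 0 | 0.01 | 0.09 | 0.87 | 1.58 | 10.00 | 10.00 |
| 0 | 0.10 | 0.24 | 0.87 | 1.34 | 3.16 | 3.16 |
| 0 | 0.50 | 0.46 | 0.87 | 1.09 | 1.41 | 1.41 |
| 0.20 | 0.30 | 0.60 | 0.29 | 1.07 | 1.83 | 3.16 |
| 0.45 | 0.55 | 1 | 0.16 | 1.00 | 1.35 | 3.16 |

*Table 1. Signal-to-noise ratios relative to the unsmoothed walk.*

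The nonnegative kernel constructed in the appendix achieves its gain by weights that grow rapidly beyond lag $dN$. In effect it stops monitoring at the deadline.

## APPENDIX: PROOFS

**Proof of Theorem 2.1.** We dominate the walk with drift by a walk whose increments have densities with respect to the law $P$ of $u_1$.

*Step 1: a coupling.* Fix $\varepsilon>0$ and put $t_n=N^\beta(g(n/N)+\varepsilon)$. For each $t=t_n$ we construct a law $Q_t$ and a pair $u\sim P$, $u'\sim Q_t$ such that
$$u'\ge u,\qquad E(u'-u)=t,\qquad E(u'-u)^2\le Ct,\tag{A.1}$$
where $C$ does not depend on $n$ or $N$.

If $\beta<0$, choose a bounded nondecreasing $\psi$ with $E\psi(u)=0$ and $Eu\psi(u)=1$. By clipping, centring and rescaling the identity, we can make $E\psi^2$ arbitrarily close to $\sigma^{-2}$. For $0\le t\le t^*=1/\|\psi\|_\infty$ put $dQ_t=(1+t\psi)\,dP$. This range contains all $t_n$ for large $N$.

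The density of $Q_{t^*}$ is bounded and nondecreasing. Hence the quantile coupling gives a square integrable $u^*\sim Q_{t^*}$ with $u^*\ge u$. By an independent coin toss, let $u'=u^*$ with probability $t/t^*$, and $u'=u$ otherwise. Then $u'\sim Q_t$ and (A.1) holds.

If $\beta=0$, let $Q_t$ be the exponential tilt of $P$ with mean $t$, and use the quantile coupling. The $t_n$ lie in a compact subset of $(0,\infty)$, so (A.1) holds again.

Take independent pairs $(u_n,u_n')$ with parameters $t_n$, and put $U'_n=\sum_{i\le n}u'_i$. By Kolmogorov's inequality,
$$\max_{n\le n_N}\Big|U_n'-U_n-\sum_{i\le n}t_i\Big|=O_P(N^{(1+\beta)/2})=o_P(N^{1+\beta}).$$
For $n\le t_q$ we have $U_n'\ge U_n=U_n+M_{N,n}$ surely. For $t_q<n\le n_N$, condition (2.1) gives
$$\sum_{i\le n}t_i-M_{N,n}\ge(\varepsilon\vartheta-o(1))N^{1+\beta}$$
uniformly. So with probability tending to one, $U_n'\ge U_n+M_{N,n}$ for all $n\le n_N$.

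The event $A_N=\{S_N\le n_N\}$ depends only on the first $n_N$ levels and is increasing in them. If $Q$ denotes the law of $(U'_n)_{n\le n_N}$, we conclude that
$$P_1(A_N)\le Q(A_N)+o(1).\tag{A.2}$$

*Step 2: change of measure.* Let $\ell_N=\log(dQ/dP_0)$ on the first $n_N$ observations. If $\beta<0$, its summands $\log(1+t_n\psi)$ are independent and uniformly $O(N^\beta)$. Up to errors $O(t_n^3)$, their means are $-t_n^2E\psi^2/2$ under $P_0$ and $t_n^2E\psi^2/2$ under $Q$, and their variances are $t_n^2E\psi^2$ under both laws. Put $V=E\psi^2\int_0^d(g+\varepsilon)^2$.

For $\beta=-1/2$, it follows that $\ell_N$ is asymptotically $N(-V/2,V)$ under $P_0$ and $N(V/2,V)$ under $Q$. With $y=-V/2+z_{1-\alpha}\sqrt V$, the Neyman–Pearson inequality reads
$$Q(A_N)\le Q(\ell_N>y)+e^y\{P_0(A_N)-P_0(\ell_N>y)\}.$$
The upper limit of the right side is at most $\Phi(\sqrt V-z_{1-\alpha})$. Use (A.2) and let $\varepsilon\to0$ and $E\psi^2\to\sigma^{-2}$. This proves (i).

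For $\beta>-1/2$, Chebyshev's inequality gives $\ell_N/v_N\to J$ in $Q$-probability. Here $J=V/2$ if $\beta<0$. If $\beta=0$, the summands have $Q$-means $\Lambda^*(t_n)$ and bounded variances, so $J=\int_0^d\Lambda^*(g+\varepsilon)$. We can choose $\varepsilon$ and $\psi$ so that $J+\varepsilon<\gamma$. Then
$$Q(A_N)\le e^{(J+\varepsilon)v_N}P_0(A_N)+Q(\ell_N>(J+\varepsilon)v_N)\to0,$$
which proves (ii).

*Step 3: attainment.* Let $G$ be the least concave majorant of $M$ on $[0,d]$. It agrees with $M$ at $0$ and at $d$. Its slope $g$ is nonincreasing and lies in $[0,\sup m]$, and (2.1) follows from (D).

The function $\theta(r)=(\Lambda')^{-1}(g(r))$ is nonnegative and nonincreasing. It is constant on each interval where $G>M$. Integration by parts therefore gives $\int_0^d\theta m=\int_0^d\theta g$. Consider the rule that signals at time $n_N$ if
$$Z_N=\sum_{i\le n_N}\theta(i/N)(Y_i-Y_{i-1})$$
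exceeds a constant, and otherwise never signals. Summation by parts shows that $Z_N$ is a nonnegative combination of the levels, so the rule is monotone. Together with (D), it also shows that the drift shifts $Z_N$ by $N^{1+\beta}(\int_0^d\theta g+o(1))$.

If $\beta=-1/2$, then $\theta=g/\sigma^2$. The asymptotic variance and the shift of $Z_N/\sqrt N$ both equal $\sigma^{-2}\int_0^dg^2$, so the central limit theorem gives equality in (i).

If $\beta>-1/2$, use the critical value $(\int_0^d\theta g-\varepsilon)N^{1+\beta}$. The power tends to one. Markov's inequality for $\exp(N^\beta Z_N)$ and (1.3) give the exponent
$$\int_0^d(\theta g-\Lambda(\theta))-\varepsilon=\int_0^d\Lambda^*(g)-\varepsilon.$$

Finally, if $m$ is nondecreasing, $M$ is convex and $G$ is its chord. Take $k_0=1$, $k_j=0$ for $0<j<n_N$, and $k_j=2^{j-n_N}$ for $j\ge n_N$. Then $\widehat m_n=Y_n$ for $n\le n_N$, and $W_{n_N+j}=2^j$. For $n=n_N+j$ and $n_N\ge2$,
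$$\sum_iw_{n,i}=2+(n_N-2)2^{-j}\le n_N.$$
The same bound is trivial for $n\le n_N$.

By convexity, $\log Ee^{twu_1}\le w\log Ee^{tu_1}$ for $0\le w\le1$. Hence $E_0e^{t\widehat m_n}\le Ee^{tU_{n_N}}$ for all $n$. Let $c_N=xN^{1+\beta}$ with $0<x<M(d)$. Then $P_1(S_N\le n_N)\to1$. Chernoff's bound and a union bound give the exponent $d\Lambda^*(x/d)$, because $\log N=o(v_N)$. Let $x\uparrow M(d)$. ∎

**Proof of Corollary 2.1.** Apply Theorem 2.1(i) with $n_N=t_q+\lfloor x\sqrt N\rfloor$, $d=\vartheta$ and $g=\mu x/\vartheta$. The bound is attained by signalling at $n_N$ if $Y_{n_N}>z_{1-\alpha}\sigma\sqrt{\vartheta N}$. ∎

**Proof of Proposition 3.1.** Normalize $k_0=k_0'=1$. Put $f_j=k_{j-1}-k_j$ and $f'_j=k'_{j-1}-k'_j$, so that $f_j\ge f'_j\ge0$. With $T_n=\sum_{i\le n}(Y_i-c)$, summation by parts gives
$$W_n(\widehat m_n-c)=T_n-\sum_{j=1}^{n-1}f_jT_{n-j}.$$
Suppose that $\widehat m_n\le c$ for all $n\le n_0$. By induction, $T_n\le0$ for these $n$. The smoother with weights $k'$ then satisfies
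$$W'_n(\widehat m'_n-c)=W_n(\widehat m_n-c)+\sum_{j=1}^{n-1}(f_j-f'_j)T_{n-j}\le0,\qquad n\le n_0.$$
This proves the first claim. Constant $k'$ gives the left inequality in (3.1). The right one holds because $\widehat m_n$ is a convex combination of the levels. ∎

**Proof of Theorem 3.1.** Averaging is a contraction in the supremum norm, and $B$ is continuous. Hence (A) implies that under $P_0$
$$\max_{n\le N}\overline Y_n/(\sigma\sqrt N)\stackrel d\to\xi.\tag{A.3}$$
By (3.1) and (A.3), unimodal rules of level $\alpha$ must satisfy
$$\liminf c_N/(\sigma\sqrt N)\ge c_\alpha.\tag{A.4}$$
Also, (A) and $\delta_N=o(N)$ give $\max_{n\le x\delta_N}|U_n|=o_P(\sqrt N)$.

(i) Under $P_1$,
$$\max_{n\le x\delta_N}\widehat m_n\le M_{N,\lfloor x\delta_N\rfloor}+o_P(\sqrt N)=\sigma\sqrt N(x^\rho+o_P(1)).$$
Now use (A.4).

(ii) Write $\widehat m_n^{[a_N]}=\lambda_nY_n+(1-\lambda_n)\overline Y_n$, where
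$$\lambda_n=\frac{a_NN}{a_NN+(1-a_N)n}.$$
For fixed $\eta>0$ we have $\lambda_n\to0$ uniformly in $n\ge\eta N$. Under $P_0$ and for $n\le\eta N$, we have $|Y_n-\overline Y_n|\le2\max_{i\le\eta N}|U_i|$. Letting $N\to\infty$ and then $\eta\to0$ shows that
$$\max_n|\widehat m_n^{[a_N]}-\overline Y_n|=o_P(\sqrt N).$$
By (A.3), the false alarm probability tends to $\alpha$.

At $n=\lfloor x\delta_N\rfloor$ we have $\lambda_n\to1$. Under $P_1$, moreover, $\overline Y_n=O_P(\sqrt N)$, so $\widehat m_n^{[a_N]}/(\sigma\sqrt N)\to x^\rho$ in probability. For $x^\rho>c_\alpha$ the rule has therefore stopped by time $n$ with probability tending to one. Combine this with (i).

(iii) Here $k_j/k_0\to1$ uniformly in $j\le x\delta_N$. The running means of the nondecreasing sequence $M_{N,i}$ are nondecreasing. By (E) and dominated convergence, the drift part of $\widehat m_n$ for $n\le x\delta_N$ is at most
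$$\frac{1+o(1)}{\lfloor x\delta_N\rfloor}\sum_{i\le x\delta_N}M_{N,i}=\sigma\sqrt N\Big(\frac{x^\rho}{\rho+1}+o(1)\Big).$$
Use (A.4) again. ∎

For Theorem 4.1 we need a lemma. Given unimodal weights, normalize $W_N=1$, put $W_0=0$, and let $F_N\in\mathcal F$ interpolate the points $(n/N,W_n)$ linearly.

**Lemma A.1.** *Assume (C), (D) and $\beta>-1/2$, and let $F_N\to F\in\mathcal F$ locally uniformly on $(0,1]$. Then $I_F$ is finite, continuous and strictly increasing on $[0,\infty)$. For $d\in(0,1]$ and $x>0$:*

*(a) $N^{-1-\beta}\max_{n\le dN}\widehat m_n\to\mu_F(d)$ in $P_1$-probability;*

*(b) $v_N^{-1}\log P_0(\max_{n\le N}\widehat m_n>xN^{1+\beta})\to-I_F(x)$.*

*The same holds along subsequences.*

*Proof.* The function $\theta\mapsto\int_0^1\Lambda(\theta F)$ is smooth and strictly convex, with value and slope zero at the origin. It grows superlinearly as $\theta\to\infty$, because $F(s)\ge s$. This gives the properties of $I_F$. It also shows that for $x>0$ the supremum defining $I_F(x)$ is attained at some $\theta>0$.

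The ratio $W_{n+1}/W_n=1+k_n/W_n$ is nonincreasing in $n$. Consequently,
$$w_{n,i}\le w_{n+1,i},\qquad i\le n<N.\tag{A.5}$$

(a) The noise part of $\widehat m_n$ is bounded by $\max_{i\le N}|U_i|=o_P(N^{1+\beta})$. By (1.1) and (A.5), the drift part is nondecreasing in $n$, so it suffices to evaluate it at $n=\lfloor dN\rfloor$. By (D), replacing $M_{N,i}$ by $N^{1+\beta}M(i/N)$ changes it by $o(N^{1+\beta})$. Finally, dominated convergence gives
$$\sum_{i\le n}w_{n,i}\int_{(i-1)/N}^{i/N}m(r)\,dr\to\mu_F(d).$$

(b) By (1.1) and (1.3), for every real $\theta$,
$$v_N^{-1}\log E_0e^{\theta N^\beta\widehat m_N}=\frac1N\sum_{j=1}^NN^{-2\beta}\log Ee^{\theta N^\beta W_ju_1}\to\int_0^1\Lambda(\theta F).$$
We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6): if the limiting normed cumulant generating function is finite and differentiable on $\mathbb R$, the large deviation principle holds with its Legendre transform as rate. Thus
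$$v_N^{-1}\log P_0(\widehat m_N>xN^{1+\beta})\to-I_F(x),$$
which gives the lower bound.

The function $\log Ee^{tu_1}$ is nonnegative and nondecreasing for $t\ge0$. By (A.5), $E_0e^{t\widehat m_n}\le E_0e^{t\widehat m_N}$ for all $n\le N$ and $t\ge0$. Chernoff's bound and a union bound over $n$ give the upper bound. ∎

**Proof of Theorem 4.1.** (i) Suppose that $P_1(S_N\le dN)$ stays away from zero along a subsequence. The $F_N$ have slopes at most $1/\eta$ on $[\eta,1]$. Hence a further subsequence converges locally uniformly on $(0,1]$ to some $F\in\mathcal F$, where we put $F(0)=F(0+)$.

By Lemma A.1(a), $\limsup c_N/N^{1+\beta}\le\mu_F(d)$ along this subsequence. By (b), $\gamma\le I_F(x)$ for every $x>\mu_F(d)$. Therefore $\gamma\le I_F(\mu_F(d))\le\Gamma(d)$, a contradiction.

(ii) The weights are nonincreasing because $F$ is concave and $F(0)\ge0$. Since $x<\mu_F(d)$, both remaining claims follow from Lemma A.1. ∎

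**Proof of Theorem 4.2.** Write $M=M(d)$ and $\mu_a=\mu_{L_a}(d)$.

*Step 1: reduction to linear functions.* Let $F\in\mathcal F$. On $[0,d]$ we have $s/d\le F(s)/F(d)\le1$, and hence $0<\mu_0\le\mu_F(d)\le\mu_1$. By continuity, there is an $a\in[0,1]$ with $\mu_a=\mu_F(d)$. We claim that for every $\theta>0$
$$\int_0^1\Lambda(\theta F)\ge\int_0^1\Lambda(\theta L_a),\tag{A.6}$$
with equality only if $F=L_a$.

Put $D=F/F(d)-L_a/L_a(d)$ and $\widetilde m(s)=m(d-s)$. The function $D$ is concave with $D(d)=0$. The function $\widetilde m$ is nonincreasing, and $\int_0^dD\widetilde m=0$ by the choice of $a$.

Let $s_0$ be the smallest point of $[0,d]$ with $D(s_0)\ge0$. Then $D<0$ on $[0,s_0)$ and $D\ge0$ on $[s_0,d]$. We must have $s_0<d$ and $\widetilde m(s_0)>0$. Otherwise $\widetilde m$ would put all its mass $M>0$ on $[0,s_0)$, and $\int_0^dD\widetilde m$ would be negative.

The sign pattern of $D$ gives $\widetilde m(s_0)\int_0^dD\ge\int_0^dD\widetilde m=0$. For every nonnegative nondecreasing $\varphi$, it follows in the same way that
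$$\int_0^d\varphi D\ge\varphi(s_0)\int_0^dD\ge0.\tag{A.7}$$

Since $D(s_0)\ge0=D(d)$ and $s_0<d$, concavity gives $D(1)\le0$. This means $F(d)\ge L_a(d)$. As $F$ is concave and $F(1)=L_a(1)$, we obtain $F\ge L_a$ on $[d,1]$.

On $[0,d]$ we have $F\ge FL_a(d)/F(d)=L_a+L_a(d)D\ge0$. By monotonicity and convexity of $\Lambda$,
$$\Lambda(\theta F)\ge\Lambda\big(\theta L_a+\theta L_a(d)D\big)\ge\Lambda(\theta L_a)+\theta L_a(d)\Lambda'(\theta L_a)D.$$
Integrate, and use (A.7) with $\varphi=\Lambda'(\theta L_a)$. Together with the inequality on $[d,1]$, this proves (A.6). Since $\Lambda$ is strictly increasing on $[0,\infty)$ and strictly convex, equality forces $F=L_a$ on both intervals.

Now take the $\theta>0$ that attains $I_F(\mu_F(d))$. Then (A.6) gives $I_F(\mu_F(d))<I_{L_a}(\mu_a)$ unless $F=L_a$.

*Step 2: the optimal point mass.* It remains to maximize
$$H(a,\theta)=\theta\mu_a-\int_0^1\Lambda(\theta L_a),\qquad\mu_a=M\Big(1-\frac{(1-a)\bar r}{L_a(d)}\Big).$$
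The function $H$ is continuous, and it tends to $-\infty$ as $\theta\to\infty$, uniformly in $a$. So the maximum is attained. Differentiation gives
$$\partial_aH=\theta\Big\{\frac{M\bar r}{L_a(d)^2}-\int_0^1(1-s)\Lambda'(\theta L_a(s))\,ds\Big\}.$$

Because $m$ is nondecreasing, $\bar r\ge d/2$. At $a=0$, the optimal $\theta>0$ satisfies $\int_0^1s\Lambda'(\theta s)\,ds=\mu_0$. Since $\Lambda'$ is strictly increasing,
$$\int_0^1(1-s)\Lambda'(\theta s)\,ds<\mu_0=M\frac{d-\bar r}d\le\frac{M\bar r}{d^2}.$$
Thus $\partial_aH>0$ there, and $a=0$ is not optimal. This proves (i).

At $a=1$, the optimal $\theta$ satisfies $\Lambda'(\theta)=M$, and $\partial_aH=\theta M(\bar r-1/2)$. If $\bar r<1/2$, some $a<1$ is therefore strictly better.

If $\bar r\ge1/2$ and $a<1$, then $L_a(d)\le1$ gives $\mu_a\le Mb$, where $b=(1+a)/2=\int_0^1L_a$. The strict Jensen inequality yields, for every $\theta>0$,
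$$H(a,\theta)<\theta bM-\Lambda(\theta b)\le\Lambda^*(M).$$
This proves (ii).

*Step 3: quadratic $\Lambda$.* In this case
$$I_F(x)=\frac{x^2}{2\sigma^2\int_0^1F^2}.\tag{A.8}$$
The formula for $R$ follows from $\int_0^1L_a^2=(1+a+a^2)/3$ and $\mu_a=ML_a(d-\bar r)/L_a(d)$. With $a=1/(1+\kappa)$, the function to be maximized becomes
$$\frac{1+(d-\bar r)\kappa}{1+d\kappa}\cdot\frac{1+\kappa}{\sqrt{1+\kappa+\kappa^2/3}}.$$
Its logarithmic derivative is
$$\frac{3+\kappa}{2(1+\kappa)(3+3\kappa+\kappa^2)}-\frac{\bar r}{(1+d\kappa)(1+(d-\bar r)\kappa)},$$
which has the sign of $p(\kappa)$.

Since $d\le\min(1,2\bar r)$, the coefficients of $\kappa^2$ and $\kappa^3$ in $p$ satisfy
$$2d-\bar r+3d(d-\bar r)-8\bar r\le-2\bar r,\qquad d(d-\bar r)-2\bar r\le-\bar r.$$
So $p$ is concave on $[0,\infty)$ and tends to $-\infty$. For $\bar r<1/2$ we have $p(0)=3-6\bar r>0$. Hence $p$ has exactly one positive root, where its sign changes from positive to negative. ∎

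**Proof of Corollary 4.1.** The lower bound comes from $F=L_1$. The upper bound follows from (A.8), since $\mu_F(d)\le M(d)$ and $\int_0^1F^2\ge\int_0^1s^2\,ds=1/3$. For every drift, $\mu_{L_a}(d)\ge M(d)\,a/L_a(d)$. Take $a=\sqrt d$. As $d\to0$, we have $a/L_a(d)\to1$ and $\int_0^1L_a^2\to1/3$. ∎

## References

Aue, A. and Horváth, L. (2004). Delay time in sequential detection of change. *Statist. Probab. Lett.* 67, 221–231.

Bischoff, W. and Hashorva, E. (2005). A lower bound for boundary crossing probabilities of Brownian bridge/motion with trend. *Statist. Probab. Lett.* 74, 265–271.

Böhm, W. and Hackl, P. (1990). Improved bounds for the average run length of control charts based on finite weighted sums. *Ann. Statist.* 18, 1895–1899.

Brodsky, B. E. and Darkhovsky, B. S. (1993). *Nonparametric Methods in Change-Point Problems.* Kluwer, Dordrecht.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

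Fremdt, S. (2014). Asymptotic distribution of the delay time in Page's sequential procedure. *J. Statist. Plann. Inference* 145, 74–91.

Hardy, G. H. (1949). *Divergent Series.* Clarendon Press, Oxford.

Hashorva, E. and Mishura, Y. (2014). Boundary non-crossings of additive Wiener fields. arXiv:1402.2620.

Kirch, C. and Stoehr, C. (2020). Asymptotic delay times of sequential tests based on U-statistics for early and late change points. arXiv:2003.08847.

Lai, T. L. (1974). Control charts based on weighted sums. *Ann. Statist.* 2, 134–147.

Li, W. V. and Kuelbs, J. (1998). Some shift inequalities for Gaussian measures. In *High Dimensional Probability*, Progr. Probab. 43, 233–243. Birkhäuser, Basel.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

McKean, H. P. (1963). A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.* 2, 227–235.

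Müller, U. K. (2011). Efficient tests under a weak convergence assumption. *Econometrica* 79, 395–435.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Srivastava, M. S. and Wu, Y. (1993). Comparison of EWMA, CUSUM and Shiryayev-Roberts procedures for detecting a shift in the mean. *Ann. Statist.* 21, 645–670.

Steland, A. (2005a). Random walks with drift – a sequential approach. *J. Time Ser. Anal.* 26, 917–942. arXiv:1001.1828.

Steland, A. (2005b). Optimal sequential kernel detection for dependent processes. *J. Statist. Plann. Inference* 132, 131–147. arXiv:1001.1830.
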